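\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mBLR}{m_{\mathrm{BLR}}}
\newcommand{\mWA}{m_{\mathrm{WA}}}

\title{Chunking in the Linear Case: A Short Proof that Weight Averaging Approximates Bayesian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that receives its data in chunks can fit each chunk separately and average the weights. For linear models, Lee and Storkey proved that this average is close to the estimate of Bayesian linear regression once the chunks are large. Their proof is a perturbation analysis of inverse covariance matrices, and it relies on a cited theorem on the concentration of sample covariances. In this work, we give a short proof that uses neither. The two estimates are compared through the normal equations, and the concentration we need comes from evaluating a quadratic form at one random point. The proof is self-contained and covers the full range of the theorem. It also gives explicit constants, removes the need for bounded inputs and reduces the bound by a factor of at least $2\sqrt d$ in dimension $d$.
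\end{abstract}

\section{Introduction}
Why should an average of separately fitted models be close to the model fitted on all the data? This question arises in the \emph{chunking setting} of \citet{lee2024}, which is continual learning with identically distributed chunks of data. Their Theorem~1 answers it for linear models. It bounds the distance between the mean of the per-chunk least squares solutions and the posterior mean of Bayesian linear regression, which is unaffected by chunking.

The theorem has two parts: (a) the empirical covariance of each chunk is close to the true covariance, and (b) when this holds the two estimates are close. The existing proof cites (a), and obtains (b) by comparing the inverse covariance of each chunk with that of the pooled data. We show that each part follows from one observation. For (a), if a symmetric matrix has large norm, then its quadratic form is large on at least a $5^{-d}$ fraction of the unit ball. So, it is enough to look at one random point. For (b), the offsets of the per-chunk solutions from the pooled solution sum to zero when weighted by the chunk covariances. So, their unweighted mean is small when these weights are nearly equal.

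This paper contributes:
\begin{itemize}
\item A proof of the theorem of \citet{lee2024} in about a page, including the concentration bound that was previously cited.
\item A stronger conclusion from the same argument, with explicit constants and a smaller error bound that also holds for unbounded inputs.
\end{itemize}

\section{Preliminaries and Related Work}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. As in \citet{wainwright2019}, a zero-mean random vector $x\in\R^d$ is \emph{$\alpha$-sub-Gaussian} if
\begin{equation}\label{eq:subg}
\E e^{v^Tx}\le e^{\alpha^2\|v\|^2/2}\qquad\text{for all }v\in\R^d .
\end{equation}
Comparing second-order terms at $v=0$ shows that the eigenvalues of its covariance are at most $\alpha^2$.

Averaging local estimates is well studied in distributed learning \citep{battey2015,rosenblatt2016,dobriban2021}. The least squares results there mostly assume a noisy linear model, while here the targets are arbitrary bounded vectors. For the statement we consider, the only earlier proof we know of is that of \citet{lee2024}. Our treatment of part (b) combines two known ideas. The first is that pooled least squares is a matrix-weighted average of the per-group solutions \citep{lin2011}, which is used in econometrics to compare pooled and mean group estimators \citep[Section~2]{pesaran2023}. The second is to control a subsample's solution by the residual of the full-data fit, which is standard for sketched regression and its model averages \citep{drineas2011,wang2018}.

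The inequality in part (a) is not new. It is usually proved by covering the sphere with a finite net (\citealp{vershynin2010}; \citealp[Theorem~6.5]{wainwright2019}). The closest argument to ours is that of \citet[Proposition~2]{zhivotovskiy2021}, which builds on the PAC-Bayesian method of Catoni and co-authors. It already replaces the net by small balls inside a larger ball, using the variational formula for relative entropy on a product of two balls. We use the same volume ratio, but centre one small ball on an extreme eigenvector, after which only conditioning is needed. Probing a matrix with a random vector is also an old idea in numerical analysis \citep{dixon1983}, and the Gaussian integral in our Eq.~\ref{eq:gauss} is a textbook device \citep[Chapter~2]{wainwright2019}. No result from these works is assumed below.

\section{The Linear Chunking Setting}
A learner sees $k$ chunks of $S$ examples each. Chunk $t$ consists of a matrix $X_t\in\R^{S\times d}$, whose rows are the inputs, and a vector of targets $y_t\in\R^S$. Its empirical covariance is $\hat\Sigma_t=\frac1S X_t^TX_t$. \emph{Weight averaging} returns
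\[
\mWA=\frac1k\sum_{t=1}^k\theta_t,\qquad\text{where }\ \theta_t=(X_t^TX_t)^{-1}X_t^Ty_t .
\]
\emph{Bayesian linear regression}, with noise variance $\sigma^2$ and prior $\mathcal N(0,bI)$, returns in the flat-prior limit
\[
\mBLR=\lim_{b\to\infty}\Big(\frac{\sigma^2}{b}I+\sum_{t=1}^kX_t^TX_t\Big)^{-1}\sum_{t=1}^kX_t^Ty_t .
\]
When every $\hat\Sigma_t$ is positive definite both estimates exist, and $\mBLR$ is the minimiser of $\sum_t\|y_t-X_tm\|^2$ over $m\in\R^d$. The result we prove is the following.

\begin{theorem}[\citealp{lee2024}; proved in Section~\ref{sec:proof}]\label{thm:main}
There are universal constants $a_1,a_2,a_3>0$ with the following property. Let the rows of each $X_t$ be i.i.d.\ copies of a zero-mean $\alpha$-sub-Gaussian vector $x$, whose covariance $\Sigma$ has smallest eigenvalue $\lambda>0$. Suppose that $\|x\|\le a_x$ and that $\|y_t\|\le a_y$ for all $t$. Fix $0\le\delta<\lambda/\alpha^2$, put
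\[
\epsilon=\alpha^2\Big[a_1\Big(\sqrt{\frac dS}+\frac dS\Big)+\delta\Big],
\]
and suppose that
\begin{equation}\label{eq:size}
S\ge\frac{c\,\big[c+2\ell+\sqrt{c(c+4\ell)}\,\big]}{2\ell^2}\,d,
\qquad\text{where }\ c=\alpha^2a_1,\quad \ell=\lambda-\alpha^2\delta .
\end{equation}
Then, with probability at least $1-ka_2e^{-a_3S\min(\delta,\delta^2)}$,
\begin{equation}\label{eq:main}
\|\mBLR-\mWA\|\le\frac{2a_xa_y}{\sqrt S}\,\frac{\epsilon}{(\lambda-\epsilon)^2}.
\end{equation}
\end{theorem}

Eq.~\ref{eq:size} is another way of writing $\epsilon\le\lambda$. Indeed, its right-hand side is $q^2d$, where $q=(c+\sqrt{c^2+4c\ell})/(2\ell)$ is the positive solution of $c(q^{-1}+q^{-2})=\ell$. So, it says exactly that $c(\sqrt{d/S}+d/S)\le\ell$. At the endpoint $\epsilon=\lambda$ the bound in Eq.~\ref{eq:main} is read as $+\infty$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We begin with part (a), the concentration of a single chunk's covariance.

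\begin{lemma}\label{lem:conc}
Let the rows of $X_t$ be i.i.d.\ copies of a zero-mean $\alpha$-sub-Gaussian vector $x$ with covariance $\Sigma$. Then, for any $0<\epsilon\le\alpha^2$,
\[
P\big(\|\hat\Sigma_t-\Sigma\|\ge\epsilon\big)\le 2\cdot5^d\exp\Big(-\frac{2S\epsilon^2}{625\,\alpha^4}\Big).
\]
\end{lemma}

\begin{proof}
Rescale so that $\alpha=1$ and let $D=\hat\Sigma_t-\Sigma$. Fix $u$ with $\|u\|\le1$ and put $W=(u^Tx)^2/4$. For an independent $g\sim\mathcal N(0,1)$, Eq.~\ref{eq:subg} gives
\begin{equation}\label{eq:gauss}
\E e^W=\E e^{g\,u^Tx/\sqrt2}\le\E e^{g^2/4}=\sqrt2 .
\end{equation}
For $|s|\le1$, comparing power series gives $e^{sW}\le1+sW+s^2(e^W-1)$, and therefore $\E e^{sW}\le1+s\E W+s^2/2\le e^{s\E W+s^2/2}$. As $\frac S4u^TDu$ is a sum of $S$ independent copies of $W-\E W$, Markov's inequality applied to $\exp(\pm\frac{sS}4u^TDu)$ gives
\begin{equation}\label{eq:point}
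P\big(|u^TDu|\ge4s\big)\le2e^{-Ss^2/2}\qquad\text{for }0\le s\le1 .
\end{equation}

Now draw $u$ uniformly from the unit ball, independently of the data. Eq.~\ref{eq:point} still holds, by conditioning on $u$. Next, condition on the data instead, and let $v$ be a unit eigenvector of $D$ with eigenvalue $\pm\|D\|$. With probability $5^{-d}$, the point $u$ lies within distance $\frac15$ of $\frac45v$. In that case $u=\beta v+w$ with $\beta\ge\frac35$, $w\perp v$ and $\|w\|\le\frac15$, so
\[
|u^TDu|=|\beta^2v^TDv+w^TDw|\ge\Big(\frac9{25}-\frac1{25}\Big)\|D\| .
\]
Hence $5^{-d}P(\|D\|\ge\epsilon)\le P(|u^TDu|\ge8\epsilon/25)$, and Eq.~\ref{eq:point} with $s=2\epsilon/25$ gives the claim.
\end{proof}

Part (b) involves no randomness.

\begin{lemma}\label{lem:det}
Let $\Sigma$ be symmetric with smallest eigenvalue $\lambda$. If $\|\hat\Sigma_t-\Sigma\|\le\epsilon<\lambda$ and $\|y_t\|\le a_y$ for all $t$, then both estimates exist and
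\begin{equation}\label{eq:strong}
\|\mBLR-\mWA\|\le\frac\epsilon\lambda\cdot\frac{a_y}{\sqrt{S(\lambda-\epsilon)}} .
\end{equation}
\end{lemma}

\begin{proof}
For every $v$ we have $\|X_tv\|^2=Sv^T\hat\Sigma_tv\ge S(\lambda-\epsilon)\|v\|^2$, so the estimates exist. Write $m=\mBLR$ and $h_t=\theta_t-m$. The normal equations give $S\sum_t\hat\Sigma_th_t=\sum_tX_t^T(y_t-X_tm)=0$. Therefore,
\begin{equation}\label{eq:cancel}
\lambda\|\mWA-m\|\le\Big\|\frac1k\sum_t\Sigma h_t\Big\|
=\Big\|\frac1k\sum_t(\Sigma-\hat\Sigma_t)h_t\Big\|
\le\frac\epsilon k\sum_t\|h_t\| .
\end{equation}
The vector $X_th_t$ is the orthogonal projection of $y_t-X_tm$ onto the column space of $X_t$, and $m$ fits the pooled data at least as well as $0$ does. So,
\[
S(\lambda-\epsilon)\sum_t\|h_t\|^2\le\sum_t\|X_th_t\|^2\le\sum_t\|y_t-X_tm\|^2\le\sum_t\|y_t\|^2\le ka_y^2 .
\]
By Cauchy--Schwarz, $\frac1k\sum_t\|h_t\|\le a_y/\sqrt{S(\lambda-\epsilon)}$, which we substitute into Eq.~\ref{eq:cancel}.
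\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a_1=25$, $a_2=2$ and $a_3=2/625$. Then $\epsilon\le\lambda\le\alpha^2$ and $S\epsilon^2/\alpha^4\ge625d+S\delta^2$. By Lemma~\ref{lem:conc} and a union bound, $\|\hat\Sigma_t-\Sigma\|<\epsilon$ for all $t$, except with probability at most
\[
2k\cdot5^de^{-2d}e^{-a_3S\delta^2}\le ka_2e^{-a_3S\min(\delta,\delta^2)} .
\]
When these $k$ inequalities hold, every $\hat\Sigma_t$ is positive definite, which is all that is needed if $\epsilon=\lambda$. If $\epsilon<\lambda$, Lemma~\ref{lem:det} gives Eq.~\ref{eq:strong}. Finally, $a_x^2\ge\E\|x\|^2=\operatorname{tr}\Sigma\ge d\lambda$, so
\[
\frac1{\lambda\sqrt{\lambda-\epsilon}}\le\frac{\sqrt\lambda}{(\lambda-\epsilon)^2}\le\frac{a_x}{\sqrt d\,(\lambda-\epsilon)^2}.
\]
This gives Eq.~\ref{eq:main}, with $1/\sqrt d$ in place of the factor $2$.
\end{proof}

\section{Analysis of the Proof}
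\begin{table}[t]
\centering
\caption{Tools used in the two proofs of Theorem~\ref{thm:main}. In the earlier proof, the first two steps take place inside the cited Theorem~6.5 of \citet{wainwright2019}. Here all four are carried out in Section~\ref{sec:proof}.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{p{0.21\linewidth}p{0.42\linewidth}p{0.27\linewidth}}
\toprule
Step & \citet{lee2024} & This work\\
\midrule
One direction & Symmetrisation and bounds on all even moments & One Gaussian integral and the exponential series\\[3pt]
All directions & A net of the sphere, a bound on its size, an approximation argument and a sum over the net & One random point\\[3pt]
Comparing estimates & An identity for a difference of inverses, bounds on the per-chunk and pooled inverses, and a deviation bound for the pooled covariance & The normal equations\\[3pt]
Size of the targets & A Frobenius norm bound using $a_x$ & An orthogonal projection\\
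\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the two proofs step by step. The main saving is Eq.~\ref{eq:cancel}, where the error appears directly in terms of the differences $\Sigma-\hat\Sigma_t$. Because of this, no inverse has to be perturbed and the pooled covariance never has to be estimated. There is a second saving in Lemma~\ref{lem:conc}. The hypotheses of the theorem force $\epsilon\le\alpha^2$, so the large-deviation regime of the general concentration theorem is never needed.

The shorter argument also gives more. The bound $a_x$ is used only in the last step, to weaken Eq.~\ref{eq:strong} to Eq.~\ref{eq:main}. Therefore, Eq.~\ref{eq:strong} holds with the same probability for unbounded sub-Gaussian inputs, such as Gaussian ones. Additionally, as Lemma~\ref{lem:det} is deterministic, the gain of $2\sqrt d$ does not depend on our choice of $a_1,a_2,a_3$. It holds for any constants for which the covariance concentration bound is valid, including those used by \citet{lee2024}.

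\section{Conclusions}
We have given a short, self-contained proof that per-chunk weight averaging approximates Bayesian linear regression. One random point shows that the chunk covariances are nearly equal, and the normal equations then show that the two estimates nearly agree. This recovers the theorem of \citet{lee2024} in full, with explicit constants and a smaller bound.

\appendix
\section{Limitations}
We chose the constants to keep the arithmetic easy and have not optimised them. Also, like the original proof, ours takes a union bound over the chunks. So, it does not describe what happens as $k\to\infty$ with $S$ fixed, a question that \citet{lee2024} raise but that lies outside their theorem.

\end{document}
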